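# Sharp Inner Iteration Limits for Nested Alternating Minimization with Non-Convex Sub-problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations of Nesterov's accelerated method can be nested in a non-convex block of an Alternating Minimization algorithm without losing global convergence. The answer is exactly 15 for a smooth block, 11 when the block has a convex non-smooth term, and 4 (with half the step-size) when this term is arbitrary. One more inner iteration allows the algorithm to cycle through non-critical points of a semi-algebraic function. We also find the best convex rate of any deterministic inner method that uses only gradients and never ends above its starting value on an $L$-smooth function. After $j$ iterations from distance $R$, this rate is $(1+o(1))LR^2/(16j)$. It is attained by capping Nesterov's sequence $t_i$ at 4.

## 1 Introduction

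Many non-convex problems are solved by splitting the variables into blocks and running an inner method on each block in turn. Gur, Sabach and Shtern [8] formalized this practice as Nested Alternating Minimization (NAM) and proved its global convergence. In their scheme, a smooth and strongly convex sub-problem receives a growing number of iterations of a method such as Accelerated Gradient (AG) [12]. A non-convex sub-problem receives a single proximal gradient step. The scheme was extended in [9] to nested FISTA [1].

This distinction raises the question studied here: *how many accelerated inner iterations can a non-convex block take?* We give an exact answer, and then show how much can be gained by replacing AG with another inner method.

### 1.1 Acceleration without Convexity

Convergence results for accelerated methods in the non-convex setting usually modify the method. One can add tests on function values [11], change the step-sizes [6], or design the momentum for functions with a Lipschitz continuous Hessian (see [10, 16] for recent examples). Inertial block methods [13, 18] restrict the momentum so that a Lyapunov function decreases at every step.

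The closest result that we know is due to Wen, Chen and Pong [17]. For an $L$-smooth function plus a convex function, with step-size $1/L$, their condition allows momentum coefficients below $1/\sqrt2$. This covers eight iterations of AG. On the negative side, cycles of momentum methods have been found through interpolation conditions in [7]. We know of no earlier result that identifies the number of inner iterations at which NAM stops converging.

### 1.2 Inner Iteration Limits

In Section 2 we prove that a whole run of AG gives sufficient decrease if its length is at most 15, 11 or 4, depending on the non-smooth term. In Section 3 we deduce global convergence of NAM without any convexity of the smooth part. In Section 4 we show that all three numbers are sharp. A schedule of inner iterations therefore guarantees global convergence *if and only if* it eventually respects the corresponding limit.

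In Section 5 we consider all deterministic inner methods that use only gradients. We prove that a method which guarantees descent on non-convex sub-problems cannot have an accelerated rate on convex ones. The best possible improvement over gradient descent with step-size $1/L$ is asymptotically a factor of four, and we give a method that attains it.

## 2 Sufficient Decrease of Accelerated Inner Iterations

Consider a sub-problem $\min_x\{h(x)\equiv f(x)+g(x)\}$ in a Euclidean space, where $\nabla f$ is $L$-Lipschitz continuous and $g$ is proper and lower semi-continuous. The function $f$ need not be convex. Starting from $y^0=x^0\in\operatorname{dom}g$, the AG method computes

$$x^{i+1}\in\operatorname*{argmin}_x\Big\{g(x)+\langle\nabla f(y^i),x\rangle+\frac c2\|x-y^i\|^2\Big\},\qquad y^{i+1}=x^{i+1}+\beta_{i+1}(x^{i+1}-x^i), \tag{1}$$

where

$$t_0=1,\qquad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2,\qquad \beta_{i+1}=\frac{t_i-1}{t_{i+1}}.$$

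We assume that the minimizers in (1) exist. We write $v^i=x^i-x^{i-1}$ and set $v^0=0$ and $\beta_0=0$. Note that $\beta_1=0$ as well.

**Definition 1.** [Types of sub-problems]. We distinguish three types, each with a parameter $c$ and a *limit* $N$.

- $(\mathcal S)$: $g\equiv0$, $c=L$ and $N=15$.
- $(\mathcal C)$: $g$ is convex, $c=L$ and $N=11$.
- $(\mathcal G)$: $g$ is arbitrary, $c=2L$ and $N=4$.

For type $(\mathcal S)$, iteration (1) is the inner loop of the algorithm NAM-AG of [8]. The value $c=2L$ is the one used there for non-convex blocks.

After dividing $h$ by $L$, we may assume in the proofs that $L=1$. Define

$$\psi=\frac c2\|\cdot\|^2-f,\qquad q_i(x)=\psi(x)-\psi(y^i)-\langle\nabla\psi(y^i),x-y^i\rangle .$$

Then

$$\frac{c-1}2\|x-y^i\|^2\le q_i(x)\le\frac{c+1}2\|x-y^i\|^2, \tag{2}$$

and (1) says that $x^{i+1}$ minimizes $h+q_i$. We denote the minimal value by

$$\Theta_{i+1}=h(x^{i+1})+q_i(x^{i+1})\ge h(x^{i+1}).$$

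This is the forward-backward envelope [15] evaluated at $y^i$.

For types $(\mathcal S)$ and $(\mathcal C)$ the function $h+q_i$ is $1$-strongly convex, so

$$\Theta_{i+1}\le h(x^i)+q_i(x^i)-\tfrac12\|v^{i+1}\|^2. \tag{3}$$

For these types, let $\kappa$ be a Lipschitz constant of $\nabla\psi$. One can always take $\kappa=2$. Since $q_i\ge0$, the Descent Lemma applied at $x-\nabla q_i(x)/\kappa$ gives

$$\|\nabla q_i(x)\|^2\le2\kappa\, q_i(x)\quad\text{for all }x. \tag{4}$$

The next two lemmas hold for arbitrary non-negative coefficients $\beta_i$.

**Lemma 1.** *Let the sub-problem be of type $(\mathcal S)$ or $(\mathcal C)$ with $L=1$, and put $\delta^i=\nabla\psi(y^i)-\nabla\psi(y^{i-1})$. Then $\Theta_1\le h(x^0)-\frac12\|v^1\|^2$ and, for $i\ge1$,*

$$\Theta_{i+1}\le\Theta_i+\beta_i\langle v^i,\delta^i\rangle-\frac1{2\kappa}\|\delta^i\|^2-\frac12\|v^{i+1}\|^2 .$$

*Moreover, $\|\delta^i\|\ge\|v^{i+1}\|$, and $\delta^i=v^{i+1}$ for type $(\mathcal S)$.*

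*Proof.* The first claim is (3) with $i=0$. For $i\ge1$, inequality (3) gives

$$\Theta_{i+1}-\Theta_i\le q_i(x^i)-q_{i-1}(x^i)-\tfrac12\|v^{i+1}\|^2 .$$

The function $q_i-q_{i-1}$ is affine with gradient $-\delta^i$, and $q_i(y^i)=0$. Hence

$$q_i(x^i)-q_{i-1}(x^i)=\beta_i\langle v^i,\delta^i\rangle-q_{i-1}(y^i).$$

Since $\nabla q_{i-1}(y^i)=\delta^i$, the inequality follows from (4). Finally, $x^{i+1}=\operatorname{prox}_g(\nabla\psi(y^i))$. The proximal mapping is non-expansive, and it is the identity when $g\equiv0$. □

For type $(\mathcal C)$, the last iterations require an estimate on $h$ itself. Item (i) below sharpens the one-step inequality of [17], which corresponds to the limit $W\to1$. Item (ii) is an estimate of a standard kind (cf. [18]).

**Lemma 2.** *Let $L=1$, $0<W<1$ and $i\ge0$.*

*(i) For type $(\mathcal C)$,*
$$h(x^{i+1})+\frac W2\|v^{i+1}\|^2\le h(x^i)+\frac{2\beta_i^2}{3-W}\|v^i\|^2 .$$

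*(ii) For type $(\mathcal G)$,*
$$h(x^{i+1})+\frac W2\|v^{i+1}\|^2\le h(x^i)+\frac{\beta_i^2}2\Big(3+\frac W{1-W}\Big)\|v^i\|^2 .$$

*Proof.* Write $v=v^{i+1}$ and $m=\beta_iv^i=y^i-x^i$. For item (i), the Descent Lemma, (4) with $\kappa=2$, and the Cauchy–Schwarz inequality yield

$$q_i(x^i)\le\Big(\sqrt{q_i(x^{i+1})}+\|v\|\Big)^2\le\frac{3-W}{1-W}\Big(q_i(x^{i+1})+\frac{1-W}2\|v\|^2\Big).$$

Together with (3), this gives

$$h(x^{i+1})+\frac W2\|v\|^2-h(x^i)\le q_i(x^i)-q_i(x^{i+1})-\frac{1-W}2\|v\|^2\le\frac{2}{3-W}\,q_i(x^i).$$

It remains to note that $q_i(x^i)\le\|m\|^2$ by (2).

For item (ii), the minimality of $x^{i+1}$ and (2) with $c=2$ give

$$h(x^{i+1})\le h(x^i)+\tfrac32\|m\|^2-\tfrac12\|v-m\|^2 .$$

The claim follows because $W\|v\|^2\le\|v-m\|^2+\frac W{1-W}\|m\|^2$. □

Table 1 contains the numerical data used in this paper. Its last two columns are needed only in Section 4.

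| $i$ | $\beta_i$ | $d_i$ | $v_i$ | lower bound on $y_i-y_{i-1}$ |
|---|---|---|---|---|
| 1 | 0 | 0.99 | 3 | 3 |
| 2 | 0.28175 | 1.49 | 5 | 6 |
| 3 | 0.43404 | 1.44 | 12 | 15 |
| 4 | 0.53106 | 1.36 | 30 | 40 |
| 5 | 0.59878 | 1.29 | 76 | 105 |
| 6 | 0.64892 | 1.22 | 164 | 224 |
| 7 | 0.68765 | 1.15 | 310 | 416 |
| 8 | 0.71850 | 1.08 | 520 | 680 |
| 9 | 0.74369 | 1.02 | 790 | 1003 |
| 10 | 0.76466 | 0.95 | 1090 | 1335 |
| 11 | 0.78241 | 0.88 | 1370 | 1608 |
| 12 | 0.79762 | 0.80 | 1560 | 1732 |
| 13 | 0.81082 | 0.70 | 1590 | 1634 |
| 14 | 0.82238 | 0.55 | 1410 | 1280 |
| 15 | 0.83258 | 0.26 | 1000 | 672 |

Table 1: The coefficients $\beta_i$ are accurate to $10^{-5}$. The numbers $d_i$ and $v_i$ are exact, by definition.

**Proposition 1.** *For each of the three types and every $1\le j\le N$,*

$$h(x^j)\le h(x^0)-\frac L{2000}\sum_{i=1}^j\|x^i-x^{i-1}\|^2 .$$

*Proof.* Let $L=1$ and $\varepsilon=10^{-3}$. Table 1 shows that $d_1\le1-\varepsilon$ and

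$$d_{i+1}+\beta_i^2/d_i\le\tfrac32-\varepsilon,\qquad i=1,\dots,14. \tag{5}$$

For types $(\mathcal S)$ and $(\mathcal C)$, Lemma 1 with $\kappa=2$ and Young's inequality give

$$\Theta_{i+1}\le\Theta_i+\frac{d_i}2\|v^i\|^2-\frac12\Big(\frac12-\frac{\beta_i^2}{d_i}\Big)\|\delta^i\|^2-\frac12\|v^{i+1}\|^2 .$$

For type $(\mathcal S)$ we may replace $\delta^i$ by $v^{i+1}$. For type $(\mathcal C)$ we may do so when $i\le8$, since then $d_{i+1}>1$ and (5) makes the expression in parentheses positive. In both cases, (5) yields

$$\Theta_{i+1}+\frac{d_{i+1}+\varepsilon}2\|v^{i+1}\|^2\le\Theta_i+\frac{d_i}2\|v^i\|^2 .$$

Summing, we obtain

$$h(x^j)+\frac{d_j}2\|v^j\|^2+\frac\varepsilon2\sum_{i=1}^j\|v^i\|^2\le h(x^0). \tag{6}$$

This holds for $j\le15$ in type $(\mathcal S)$ and for $j\le9$ in type $(\mathcal C)$.

To finish type $(\mathcal C)$, apply Lemma 2(i) with $(i,W)=(9,0.81)$ and $(10,0.01)$:

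$$\begin{aligned}
h(x^{10})+0.405\|v^{10}\|^2&\le h(x^9)+0.51\|v^9\|^2,\\
h(x^{11})+0.005\|v^{11}\|^2&\le h(x^{10})+0.4\|v^{10}\|^2 .
\end{aligned}$$

Since $d_9/2=0.51$, adding these successively to (6) with $j=9$ proves the cases $j=10$ and $j=11$.

For type $(\mathcal G)$, apply Lemma 2(ii) for $i=0,1,2,3$ with $W=0.4,\,0.4,\,0.6,\,0.1$, respectively:

$$\begin{aligned}
h(x^1)+0.2\|v^1\|^2&\le h(x^0),\\
h(x^2)+0.2\|v^2\|^2&\le h(x^1),\\
h(x^3)+0.3\|v^3\|^2&\le h(x^2)+0.18\|v^2\|^2,\\
h(x^4)+0.05\|v^4\|^2&\le h(x^3)+0.294\|v^3\|^2 .
\end{aligned}$$

The sum of the first $j$ inequalities gives the claim. □

## 3 Nested Alternating Minimization with Non-Convex Blocks

We work with the model of [8],

$$\min_{z,u}\Big\{F(z,u)\equiv G(z,u)+\sum_{b=1}^pg_b(z_b)+g_0(u)\Big\},\qquad z=(z_1,\dots,z_p). \tag{7}$$

Each block $z_b$ is assigned a type that fits $g_b$, and $N_b$ denotes the corresponding limit.

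**Algorithm 1** NAM with nested AG

1. Choose $(z^{-1},u^0)\in\operatorname{dom}F$ and positive integers $j_{k,b}$.
2. For $k\ge0$:
   - For $b=1,\dots,p$, obtain $z_b^k$ from $z_b^{k-1}$ by $j_{k,b}$ iterations of (1). Here $g=g_b$,
     $$f=G(z_1^k,\dots,z_{b-1}^k,\,\cdot\,,z_{b+1}^{k-1},\dots,z_p^{k-1},u^k),$$
     and $L=L_{k,b}$ is a Lipschitz constant of $\nabla f$.
   - Choose $u^{k+1}\in\operatorname{argmin}_uF(z^k,u)$.

**Assumption 1.** The function $F$ is bounded from below, and $g_0,\dots,g_p$ are proper and lower semi-continuous. The gradient $\nabla G$ is Lipschitz continuous on bounded sets. The minimizers in Algorithm 1 exist, and the constants $L_{k,b}$ lie in a compact subset of $(0,\infty)$.

Below, $\partial F$ is the limiting sub-differential. We use the Kurdyka–Łojasiewicz (KL) property in its uniformized form [2, Lemma 6]. Suppose that a KL function $F$ equals a constant $F^*$ on a compact set $\Omega$. Then there exist $\eta>0$ and a continuous concave function $\varphi\colon[0,\eta)\to\mathbb R_+$, with $\varphi'>0$ on $(0,\eta)$, such that

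$$\varphi'(F-F^*)\operatorname{dist}(0,\partial F)\ge1 \tag{8}$$

at all points near $\Omega$ where $F^*<F<F^*+\eta$. Proper lower semi-continuous semi-algebraic functions are KL functions.

**Theorem 1.** [Global convergence]. *Suppose that Assumption 1 holds, that $F$ is a KL function, and that $j_{k,b}\le N_b$ for all $b$ and all large $k$. If Algorithm 1 generates a bounded sequence, then $\{z^k\}$ has finite length and converges to some $z^*$. Moreover, $(z^*,u^*)$ is a critical point of $F$ for every limit point $u^*$ of $\{u^k\}$.*

*Proof.* We follow the argument of [2], measuring progress by the inner steps. Let $F_k=F(z^k,u^k)$, and let $D_k$ be the sum of the lengths of all inner steps in outer iteration $k$. Clearly $\|z^k-z^{k-1}\|\le D_k$.

For large $k$ there are at most $15p$ such steps. By Proposition 1 and the choice of $u^k$, there is $\rho>0$ such that

$$F_k+\rho D_k^2\le F(z^{k-1},u^k)\le F_{k-1}. \tag{9}$$

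Hence $F_k$ converges to some $F^*$, and $D_k\to0$.

Let $y_b^k$ be the point from which the last inner step of block $b$ is taken, and let $\pi_b^k$ be the full argument of $\nabla G$ in that step. Then $\|y_b^k-z_b^k\|\le\|\pi_b^k-(z^k,u^k)\|\le D_k$. The optimality conditions read

$$-\nabla_{z_b}G(\pi_b^k)-c\,(z_b^k-y_b^k)\in\partial g_b(z_b^k),\qquad-\nabla_uG(z^{k-1},u^k)\in\partial g_0(u^k),$$

where $c\le 2L_{k,b}$. Adding $\nabla G(z^k,u^k)$ and using Assumption 1, we find $C>0$ such that

$$\operatorname{dist}(0,\partial F(z^k,u^k))\le CD_k. \tag{10}$$

Suppose that $(z^k,u^k)\to(\bar z,\bar u)$ along a sub-sequence. Comparing $z_b^k$ with $\bar z_b$ in the last inner minimization, and using $D_k\to0$, gives $\limsup g_b(z_b^k)\le g_b(\bar z_b)$ along this sub-sequence. Comparing $u^k$ with $\bar u$ gives the same inequality for $g_0$. By lower semi-continuity, $F(\bar z,\bar u)=F^*$. By (10) and the closedness of $\partial F$, the point $(\bar z,\bar u)$ is critical.

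If $F_k=F^*$ for some large $k$, then (9) shows that $D_k$ eventually vanishes. Otherwise we apply (8) to the set of limit points. With $\varphi_k=\varphi(F_k-F^*)$, concavity together with (8)–(10) gives, for large $k$,

$$D_{k+1}^2\le\frac C\rho D_k(\varphi_k-\varphi_{k+1}),\qquad\text{so}\qquad2D_{k+1}\le D_k+\frac C\rho(\varphi_k-\varphi_{k+1}).$$

Summation yields $\sum_kD_k<\infty$, which completes the proof. □

## 4 Examples Beyond the Limits

We first construct one-dimensional sub-problems on which every run of more than $N$ iterations ends above its starting value. We then join four copies into a problem on which NAM cycles. In this section, scalar iterates carry subscripts.

### 4.1 Climbing Sub-problems

**Definition 2.** [Climbing sub-problem]. A semi-algebraic sub-problem on $\mathbb R$ with $L=1$ is *climbing* if there is $X>0$ such that:

(a) Starting from $x_0=0$, all minimizers in (1) are unique, and $x_j=X$ for every $j>N$.

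(b) $h(X)>h(0)$.

(c) For type $(\mathcal S)$, $f$ is coercive. For the other types, $g$ has domain $[0,X]$ and is Lipschitz continuous there.

**Proposition 2.** *Each of the three types contains a climbing sub-problem.*

*Proof.* Put $n=N+1$. We prescribe positive steps $v_1,\dots,v_n$, and set $x_i=v_1+\dots+v_i$, $y_i=x_i+\beta_iv_i$ and $x_0=y_0=0$. We always take $v_n=\beta_{n-1}v_{n-1}$, so that

$$X\equiv x_n=y_{n-1}.$$

*Types $(\mathcal S)$ and $(\mathcal C)$.* Suppose that numbers $\delta_i$ satisfy

$$v_{i+1}\le\delta_i\le2(y_i-y_{i-1}),\qquad1\le i<n. \tag{11}$$

Let $\psi$ be the $C^1$ piecewise quadratic function with $\psi(0)=0$ and $\psi'(0)=v_1$, whose second derivative is $2$ on the intervals $[y_i-\delta_i/2,\,y_i]$ and $0$ elsewhere. By (11), these intervals lie in $[0,X]$ and have disjoint interiors. The function $f(x)=x^2/2-\psi(x)$ is coercive and satisfies $f''=\pm1$ on each piece.

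Let $g(0)=0$, and let $g$ be continuous on $[0,X]$ with slope

$$\xi_i=\sum_{l=1}^i(\delta_l-v_{l+1})\quad\text{on }(x_i,x_{i+1}),\qquad0\le i<n .$$

These slopes are non-decreasing by (11). For type $(\mathcal C)$ we set $g=\infty$ outside $[0,X]$. For type $(\mathcal S)$ we take $\delta_i=v_{i+1}$, so all slopes vanish, and we set $g\equiv0$ on $\mathbb R$.

By construction, $\psi'(y_i)=x_{i+1}+\xi_i$ and $\xi_i\in\partial g(x_{i+1})$. Thus (1) produces $x_1,\dots,x_n$. Since $\psi'$ is constant on $[X,\infty)=[y_{n-1},\infty)$, all later iterates equal $X$. This proves (a) and (c).

To verify (b), we use the identities

$$\psi(X)=v_1X+\sum_{i=1}^{n-1}\delta_i\Big(X-y_i+\frac{\delta_i}4\Big),\qquad g(X)=\sum_{i=1}^{n-1}(\delta_i-v_{i+1})(X-x_i),$$

$$\sum_{i=0}^{n-1}v_{i+1}(X-x_i)=\frac12X^2+\frac12\sum_{i=1}^nv_i^2 .$$

Combining them gives

$$h(X)-h(0)=\sum_{i=1}^{n-1}\Big(\beta_iv_i\delta_i-\frac14\delta_i^2\Big)-\frac12\sum_{i=1}^nv_i^2 . \tag{12}$$

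In other words, the bound obtained by summing Lemma 1 is attained.

For type $(\mathcal S)$, take $v_1,\dots,v_{15}$ from Table 1 and $v_{16}=1000\beta_{15}$. The last column of the table verifies (11). Formula (12) becomes

$$\begin{aligned}
h(X)-h(0)&=\sum_{i=2}^{14}\beta_iv_iv_{i+1}+\frac14v_{16}^2-\Big(\frac12v_1^2+\frac34\sum_{i=2}^{15}v_i^2\Big)\\
&>8{,}857{,}800+173{,}200-9{,}029{,}361>1600 .
\end{aligned}$$

For type $(\mathcal C)$, take $v_1,\dots,v_9$ from Table 1, with $\delta_i=v_{i+1}$ for $i\le8$. For $i=9,10,11$, take $v_{i+1}=\beta_iv_i$ and $\delta_i=2v_{i+1}$. For these three indices, (11) holds because $\delta_i=2(y_i-x_i)$ and $y_{i-1}\le x_i$. Now (12) becomes

$$\begin{aligned}
h(X)-h(0)&=\sum_{i=2}^{8}\beta_iv_iv_{i+1}+\frac12\sum_{i=10}^{12}v_i^2-\Big(\frac12v_1^2+\frac34\sum_{i=2}^{9}v_i^2\Big)\\
&>447{,}800+335{,}000-768{,}261>0 .
\end{aligned}$$

*Type $(\mathcal G)$.* Take $(v_1,\dots,v_5)=(1,1,10,30,30\beta_4)$, so that $x_i\le y_i\le x_{i+1}$ for $0\le i\le4$. Let $\psi$ be a $C^1$ function with $\psi''=3$ on these intervals $[x_i,y_i]$ and $\psi''=1$ elsewhere. Then $f(x)=x^2-\psi(x)$ satisfies $f''=\pm1$ on each piece.

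Let $\gamma$ be continuous on $[0,X]$ and infinite outside it, with slope $\psi'(y_i)-0.1$ on $(x_i,x_{i+1})$. Put $g(x)=\gamma(x)-x^2$. A step of (1) from $y$ minimizes $\gamma(x)-\psi'(y)x$.

Since $\psi'(y_{i+1})-\psi'(y_i)\ge1$ for $i\le3$, the function $\gamma$ is convex. Moreover, $\psi'(y_i)$ lies in the interior of $\partial\gamma(x_{i+1})$ for $i\le4$. The unique minimizer for $y=y_i$ is therefore $x_{i+1}$, and for every $y\ge X$ it is $X$. This proves (a) and (c). Finally, integrating $h'=\gamma'-\psi'$ gives

$$h(X)-h(0)=\frac32\sum_{i=2}^4\beta_i^2v_i^2-\frac12\sum_{i=0}^4(x_{i+1}-y_i)^2-\frac X{10}>409-378-6>0 .$$

This proves (b). □

### 4.2 Cycles of NAM

**Theorem 2.** [Sharpness]. *Fix one of the three types. There are two semi-algebraic instances of Problem (7) with bounded level sets, each satisfying Assumption 1 with a single block $z\in\mathbb R^2$ of this type and $L_{k,1}=1$, that have the following properties. Write $j_k=j_{k,1}$.*

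*(i) If $j_k>N$ for all $k$, then on the first instance Algorithm 1 has an orbit of period four. Every minimizer along this orbit is unique, and no point of the orbit is critical.*

*(ii) If $j_k>N$ for infinitely many $k$, then on the second instance there are a starting point and a choice of the minimizers $u^k$ for which $\{z^k\}$ does not converge, although $\{(z^k,u^k)\}$ is bounded.*

*Proof.* Take a climbing sub-problem of the given type. Moving an affine function from $g$ to $f$, or adding a constant, does not change (1). We may therefore assume that

$$g(0)=g(X)=f(0)=0<f(X).$$

Let $M$ be a Lipschitz constant of $g$ on its domain, with $M=0$ for type $(\mathcal S)$.

Let $Q(r,s)=(X-s,r)$ be the quarter turn of the square $[0,X]^2$. Denote the corners by $o_l=Q^l(0)$, with indices modulo $4$. For $z\in\mathbb R^2$, write $(r_l,s_l)=Q^{-l}z$ and define

$$g_1(z)=\max_l\{g(r_l)-Ms_l\},\qquad f_l(z)=f(r_l)+Ms_l+\tfrac12s_l^2 .$$

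The function $g_1$ vanishes for type $(\mathcal S)$ and is convex for type $(\mathcal C)$. Each $\nabla f_l$ is $1$-Lipschitz continuous.

At $z=(r,0)$ with $r\in\operatorname{dom}g$, the four terms in the maximum are

$$g(r),\qquad-M(X-r),\qquad g(X-r)-MX,\qquad-Mr .$$

By the choice of $M$, the first is the largest. Hence $g_1(r,0)=g(r)$, while $g_1(r,s)+Ms\ge g(r)$ everywhere.

Consider a step of (1) for $f_0+g_1$ from a point $(y,0)$. Its objective is at least

$$g(r)+f'(y)r+\frac c2(r-y)^2+\frac c2s^2,$$

with equality when $s=0$. The step thus coincides with the one-dimensional step. By symmetry, any run of more than $N$ iterations on $f_l+g_1$ moves from $o_l$ to $o_{l+1}$, and all its minimizers are unique.

(i) Let $G(z,u)=\sum_{l=0}^3u_lf_l(z)$, and let $g_0$ be the indicator function of the unit simplex, with vertices $e_0,\dots,e_3$. The resulting function $F$ is semi-algebraic. It has bounded level sets by Definition 2(c), and Assumption 1 holds.

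We have $f_l(o_l)=0$, whereas $f_l$ is positive at the other three corners. Thus $e_l$ is the unique minimizer of $F(o_l,\cdot)$. Starting from $(o_0,e_0)$, the algorithm generates

$$(z^k,u^k)=(o_{k+1},e_k),\qquad k\ge0 .$$

None of these points is critical, because $e_k$ does not minimize the convex function $F(o_{k+1},\cdot)$.

(ii) Enlarge the simplex to eight vertices, and attach the affine functions $\tilde f_l(z)=M(r_l+s_l)$ to the four new ones. These functions are non-negative at all corners, and $\tilde f_l(o_l)=0$. Hence the vertices attached to $f_l$ and to $\tilde f_l$ both minimize $F(o_l,\cdot)$.

Furthermore, $\tilde f_l+g_1\ge g(r_l)+Mr_l\ge0$, with equality at $o_l$. A run on $\tilde f_l+g_1$ that starts at $o_l$ therefore stays there. When $z^{k-1}=o_l$, choose $u^k$ to be the vertex of $f_l$ if $j_k>N$, and the vertex of $\tilde f_l$ otherwise. Then $\{z^k\}$ visits every corner infinitely often. □

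Theorems 1 and 2 together answer the question of the Introduction.

**Corollary 1.** *Fix a type and a schedule $\{j_k\}$. The sequence $\{z^k\}$ converges in every bounded run of Algorithm 1, for every KL problem that satisfies Assumption 1 and has blocks of this type, if and only if $\limsup_kj_k\le N$.*

*Remark 1.* The schedules $j_k=s+2^{\lfloor k/r\rfloor}-1$ of [8] fall under Theorem 2(ii), and also under Theorem 2(i) when $s\ge16$. The strong convexity assumed there for nested blocks therefore cannot simply be dropped.

*Remark 2.* Sixteen iterations can fail even without a second block. In the smooth example, increase $v_{16}$ and $\delta_{15}$ by $3/2$, and let $\psi''=2$ also on $[y_{15},x_{16}]$. Then $f'(x_{16})=f'(0)=-3$. The gain $f(x_{16})-f(0)$ drops by $750\beta_{15}+63/16<630$, so it remains positive. Extend $f'$ periodically from $[0,x_{16}]$ to $[0,\infty)$. The resulting function is coercive and $1$-smooth, and AG restarted every 16 iterations drives its value to $+\infty$.

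## 5 The Best Safe Inner Method

We now ask whether another inner method could combine descent on non-convex blocks with acceleration on convex ones. For $0<\ell\le L$, let $\mathcal F_{\ell,L}$ be the class of differentiable functions satisfying

$$-\frac\ell2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2\quad\text{for all }x,y,$$

and put

$$\tau=2(L+\ell)/\ell .$$

The case $\ell=L$ is type $(\mathcal S)$, and there $\tau=4$.

**Definition 3.** [Safe method]. A *$j$-step gradient method* is a deterministic procedure that evaluates $\nabla f$ at $j$ points, the first being $x^0$, and returns a point $x^j$. It may choose the points adaptively and may know $\ell$ and $L$, but it has no access to values of $f$. It is *safe* if $f(x^j)\le f(x^0)$ for all $f\in\mathcal F_{\ell,L}$ and all $x^0$.

This requirement arises naturally in NAM. Suppose that a method commutes with reflections of the real line and moves from $0$ to a point $X$ with $f(X)>f(0)$. Then NAM with this inner method has an orbit of period two on $(1-u)f(z)+uf(X-z)$, $u\in[0,1]$.

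We call *capped AG* the method (1) with $g\equiv0$, $c=L$, and the update of $t_i$ replaced by

$$t_{i+1}=\min\Big\{\tau,\ \frac{1+\sqrt{1+4t_i^2}}2\Big\}.$$

For a convex function with a minimizer $x^*$, we write $R=\|x^0-x^*\|$.

**Theorem 3.** [Optimal safe rate].

*(i) For every safe $j$-step gradient method, there are a convex $f\in\mathcal F_{\ell,L}$ on $\mathbb R$ and a point $x^0\ne x^*$ such that*
$$f(x^j)-f(x^*)\ge\frac{LR^2}{4\tau j+2}.$$

*(ii) Capped AG is safe for every $j\ge1$. More precisely,*
$$f(x^j)\le f(x^0)-\frac{\|\nabla f(x^0)\|^2}{2\tau L}\quad\text{for all }f\in\mathcal F_{\ell,L}.$$

*(iii) On every convex $f\in\mathcal F_{\ell,L}$ with a minimizer, capped AG satisfies*
$$f(x^j)-f(x^*)\le\big(1+O(j^{-1/3})\big)\frac{LR^2}{4\tau j},$$
*where the implied constant depends only on $\tau$.*

The proof of (i) combines the Huber function of Drori and Teboulle [5] with a perturbation hidden between the query points. The latter device is familiar from lower bounds for finding stationary points [4].

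*Proof.* We may assume that $L=1$.

(i) Let $x^0=0$ and $R=2\tau j+1$. Define $f(x)=\frac12(x-R)^2$ for $|x-R|\le1$, and $f(x)=|x-R|-\frac12$ otherwise. Let $T$ be the output of the method on $f$. We claim that $T\le\tau j$.

Suppose otherwise, and put $T'=\min\{T,2\tau j\}$. The function $f$ is affine on $[0,T']$, and the queries divide this interval into at most $j$ pieces. Define a $C^1$ function $\theta$ with $\theta(0)=0$ and $\theta'=0$ outside $[0,T']$ as follows. On a piece of length $\Delta$, let $\theta''=1$ on the initial part of length $\ell\Delta/(1+\ell)$, and let $\theta''=-\ell$ on the rest.

Then $\theta'$ vanishes at both ends of the piece, and $\theta$ increases across it by $\Delta^2/\tau$. The Cauchy–Schwarz inequality gives $\theta(T)\ge T'^2/(\tau j)$.

The function $\tilde f=f+\theta$ belongs to $\mathcal F_{\ell,1}$ and has the same derivative as $f$ at every query. The method therefore returns $T$ on $\tilde f$ as well. If $T\le2\tau j$, then

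$$\tilde f(T)-\tilde f(0)\ge T^2/(\tau j)-T>0 .$$

If $T>2\tau j$, then $\tilde f(T)-\tilde f(0)\ge4\tau j-f(0)>0$. Both cases contradict safety. Hence $T\le\tau j$, and

$$f(T)\ge\tau j+\tfrac12=R^2/(4\tau j+2).$$

(ii) Apply Lemma 1 with $\kappa=1+\ell$. Put $\beta=1-1/\tau=\frac12+\frac1{2\kappa}$. Since $t_{i-1}\le t_i\le\tau$, we have $\beta_i\le\beta$, and thus

$$\Theta_{i+1}-\Theta_i\le\beta\|v^i\|\|v^{i+1}\|-\beta\|v^{i+1}\|^2\le\frac\beta2\big(\|v^i\|^2-\|v^{i+1}\|^2\big).$$

Summing gives $f(x^j)\le\Theta_j\le f(x^0)-\frac{1-\beta}2\|v^1\|^2$, where $v^1=-\nabla f(x^0)$.

Item (iii) is proved in the Appendix. □

For $\ell=L$ the optimal rate is thus $(1+o(1))LR^2/(16j)$. In comparison, the exact worst-case rate of gradient descent with step-size $1/L$ is $LR^2/(4j+2)$ [5].

*Remark 3.* For capped AG, Lemma 1 gives $\|v^{i+1}\|\le2\|y^i-y^{i-1}\|\le4\|v^i\|+2\|v^{i-1}\|$, so $\|v^i\|\le5^{i-1}\|v^1\|$. Item (ii) then yields (9) whenever the number of inner iterations is bounded. With capped AG on the blocks of type $(\mathcal S)$, Theorem 1 therefore holds for every bounded schedule on those blocks.

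*Remark 4.* On $\mathcal F_{\ell,L}$, the largest safe number of iterations of the original AG method is of order $L/\ell$. Indeed, since $t_i\le i+1$, AG agrees with capped AG for $j\le\tau$. For $j\ge8\tau$, its convex rate $2LR^2/(j+1)^2$ [1] is smaller than the bound in item (i), so it is not safe.

## 6 Conclusion

We have characterized the schedules of accelerated inner iterations for which NAM converges globally on non-convex blocks. The limits are 15, 11 and 4, and they do not depend on the dimension or on the number of blocks. On smooth blocks, capping the momentum permits runs of any fixed length, at the asymptotically best convex rate available to a safe deterministic gradient method. We leave open the optimal safe rate in the presence of a non-smooth term, and the optimal safe rate of randomized inner methods.

## Appendix

*Proof of Theorem 3(iii).* Normalize $L=1$, $x^*=0$ and $f(x^*)=0$, and let $\beta=1-1/\tau$. Constants denoted by $C$ depend only on $\tau$.

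We begin with two estimates that are standard for AG [1, 3]. By convexity and the Descent Lemma,

$$f(x^{i+1})+\tfrac12\|x^{i+1}-x\|^2\le f(x)+\tfrac12\|y^i-x\|^2\quad\text{for all }x. \tag{13}$$

Put $\zeta^0=x^0$ and $\zeta^{i+1}=x^i+t_iv^{i+1}$. Taking $x=(1-1/t_i)x^i$ in (13) gives

$$t_i^2f(x^{i+1})+\tfrac12\|\zeta^{i+1}\|^2\le(t_i^2-t_i)f(x^i)+\tfrac12\|\zeta^i\|^2 .$$

Here $t_i^2-t_i\le t_{i-1}^2$ for $i\ge1$, and $t_i^2-t_i=t_{i-1}^2-\tau$ for $i\ge2\tau$. Consequently $\|\zeta^i\|\le R$ and $\sum_{i\ge2\tau}f(x^i)\le R^2/(2\tau)$. Since $x^{i+1}$ is a convex combination of $x^i$ and $\zeta^{i+1}$, we also have $\|x^i\|\le R$.

Next, put $E_i=f(x^i)+\frac12\|v^i\|^2$. Taking $x=x^i$ in (13) gives

$$E_{i+1}\le E_i-\tfrac12(1-\beta^2)\|v^i\|^2,\qquad E_0\le R^2/2 .$$

It follows that $\sum_iE_i\le CR^2$. By monotonicity, $E_n\le CR^2/n$, and therefore

$$\sigma^2\equiv\sum_{i\ge n}\|v^i\|^2\le CR^2/n. \tag{14}$$

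Since $f(x^j)\le R^2/2$, it suffices to treat large $j$. Take $n=\lceil j^{2/3}\rceil$ and $J=j-n$, with $j$ so large that $n\ge2\tau$ and $J\ge1$. For $i>n$, put

$$\xi^i=\nabla f(y^{i-1})=\beta v^{i-1}-v^i=-\tau^{-1}v^i-\beta(v^i-v^{i-1}).$$

We have

$$\Theta_i-\Theta_{i-1}\le\langle\xi^i,v^i\rangle,\qquad\Theta_i\le\langle\xi^i,x^i\rangle. \tag{15}$$

The first inequality is Lemma 1 with $\kappa=1$, which is admissible because $f$ is convex. The second follows from $\Theta_i=f(y^{i-1})-\frac12\|\xi^i\|^2$ and the bound $f(y)\le\langle\nabla f(y),y\rangle-\frac12\|\nabla f(y)\|^2$ for smooth convex functions.

We combine the inequalities (15) with weights taken from the tight analysis of the proximal point method [14]. For $n\le i\le j$, let

$$r_i=2j-n-i,\qquad a_i=\frac{2J}{r_i}-1,\qquad\mu_i=\frac{r_i-J}{r_i^2}.$$

The weights $a_i$ increase from $a_n=0$ to $a_j=1$. With $s^i=a_ix^i-a_{i-1}x^{i-1}$, the inequalities (15) give $a_i\Theta_i-a_{i-1}\Theta_{i-1}\le\langle\xi^i,s^i\rangle$. Hence

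$$f(x^j)\le\Theta_j\le\frac{S_1}\tau+\beta S_2,\qquad S_1=-\sum_{i=n+1}^j\langle v^i,s^i\rangle,\qquad S_2=-\sum_{i=n+1}^j\langle v^i-v^{i-1},s^i\rangle .$$

To bound $S_1$, we use $2\langle x^i,x^{i-1}\rangle\le\frac{r_{i-1}}{r_i}\|x^i\|^2+\frac{r_i}{r_{i-1}}\|x^{i-1}\|^2$ and $r_{i-1}=r_i+1$. These give

$$\begin{aligned}
-\langle v^i,s^i\rangle&=(a_i+a_{i-1})\langle x^i,x^{i-1}\rangle-a_i\|x^i\|^2-a_{i-1}\|x^{i-1}\|^2\\
&\le\mu_{i-1}\|x^{i-1}\|^2-\mu_i\|x^i\|^2 .
\end{aligned}$$

Since $\mu_n=1/(4J)$ and $\mu_j=0$, we obtain $S_1\le R^2/(4J)$.

To bound $S_2$, write $s^i=a_iv^i+\alpha_ix^{i-1}$, where the numbers $\alpha_i=a_i-a_{i-1}$ are positive, increasing and at most $2/J$. Summation by parts gives

$$-\sum_ia_i\langle v^i-v^{i-1},v^i\rangle\le\frac12\sum_ia_i\big(\|v^{i-1}\|^2-\|v^i\|^2\big)\le\frac12\sum_i\alpha_i\|v^{i-1}\|^2\le\frac{\sigma^2}J .$$

The numbers $\omega_i=\langle v^i,x^i\rangle$ satisfy $|\omega_i|\le\sigma R$ for $i\ge n$, so a second summation by parts gives

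$$-\sum_i\alpha_i\langle v^i-v^{i-1},x^{i-1}\rangle=\sum_i\alpha_i\big(\omega_{i-1}-\omega_i+\|v^i\|^2\big)\le\frac{4\sigma R+2\sigma^2}J .$$

By (14), $S_2\le CR^2/(J\sqrt n)$. Altogether,

$$f(x^j)\le\Big(1+\frac C{\sqrt n}\Big)\frac{R^2}{4\tau(j-n)}=\big(1+O(j^{-1/3})\big)\frac{R^2}{4\tau j},$$

as required. □
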